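# Optimal Depth for Trees with Attention on Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Set-Trees are decision trees whose input is a set of items and whose nodes can attend to subsets of it. They are known to express every function of sets of at most $M$ items drawn from $m$ real numbers, but the known construction is enormous and treats only one feature. We determine the cost of this universality for items with any number $d$ of features. Let $N=\binom{m+M}{M}$ be the number of possible inputs and let $Q=\min\{m,dM\}$. Every set-function is computed by a single Set-Tree with depth at most $\log_2N+5Q+2$ and fewer than $2N$ leaves. Both terms of the depth are necessary, even for binary labels, and the same tree nests its attention to the smallest worst-case level possible. The worst-case depth is therefore $\Theta(\max\{\log N,Q\})$. For sums of trees, as used in boosting, it is $\Theta(\min\{\log N,Q\})$ whenever $d\ge2$. All constants are absolute and all lower bounds are unconditional.

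## 1. Introduction

This study asks how large a decision tree must be to compute a function of a set. The model is the Set-Tree of Hirsch & Gilad-Bachrach (2021). Each node compares a statistic of one feature to a threshold, and also passes subsets of the items, called attention-sets, to the nodes below it. Boosted Set-Trees have been applied to medical records, particle jets and galaxy clusters.

The main theorem of that work states that if the items come from a domain of $m$ real numbers, then a Set-Tree can compute any function of the sets of size at most $M$. The proof sums over all $N=\binom{m+M}{M}$ inputs, and each summand is a product of $m$ trees with four nodes. No bound on the depth is stated; stacking these pieces gives $4mN$. It is not hard to do better, or to allow $d$ features: finding every multiplicity by binary search takes depth $O(m(d+\log M))$. However, $m$ is typically exponential in $d$, and neither construction tells us what is necessary.

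We close this gap for all values of $m$, $M$ and $d$. For example, when $d=1$ and $m=M=20$, the bound $4mN$ exceeds $10^{13}$. Our tree has depth at most 43, and some functions require depth at least 38.

We make four contributions, where $Q=\min\{m,dM\}$ and logarithms are in base 2. (1) A universality theorem in every dimension with depth $\log N+5Q+2$, fewer than $2N$ leaves, and optimal nesting of attention. (2) Matching lower bounds that hold already for binary classification. (3) The optimal depth for ensembles when $d\ge 2$, namely $\Theta(\min\{\log N,Q\})$. (4) For items in $[0,1]^d$, the depth needed to approximate Lipschitz set-functions, including its leading constant.

## 2. Related Work

**Trees with attention.** The closest result is Theorem 1 of Hirsch & Gilad-Bachrach (2021), described above. Their negative result concerns inputs of unbounded size and assumes $P\ne NP$. TREE-G (Bechler-Speicher et al., 2024) carries the attention mechanism over to graphs and shows that it separates inputs which trees without it cannot. We know of no earlier matching bounds for Set-Trees.

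**Neural networks on sets.** Zaheer et al. (2017) encode a set injectively by a sum of rapidly varying terms, an idea that we use in Lemma 2. Wagstaff et al. (2019) bound the latent dimension of continuous encodings, and Siegel et al. (2026) give approximation rates for invariant networks. Bhattacharyya (2026) extracts a multiset of $M$ vectors in $\{0,1\}^d$ with a symmetric circuit of $\tilde O(dM)$ parameters, by repeatedly finding the largest uncounted item. Our Theorem 1(b) also peels off maxima. These works concern other models and do not give tight bounds for trees.

**Search and identification.** Fredman (1976) identifies a member of a family $\Gamma$ of $n$-tuples with $\log|\Gamma|+2n$ comparisons, by chaining weighted searches (Gilbert & Moore, 1959). We use his accounting. Our attention-sets adapt the partial identifiers of Wigderson & Yehudayoff (2016), which recover a population of $k$ vectors from conditions on about $\log k$ coordinates; see also De et al. (2018). We arrange them along heavy paths (Sleator & Tarjan, 1983), so that each costs one node.

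**Lower bounds.** We use counting in the style of Shannon (1949) and the degree of parity (Minsky & Papert, 1969). Lemma 3 rests on the fact that a box can cut only a few well-placed gadgets. A similar principle appears in lower bounds for range counting oracles (Driemel et al., 2025).

## 3. Notation and Motivation

Throughout, "set" refers to a multiset when it describes an input or an attention-set. Fix a domain $\mathbf R\subset\mathbb R^d$ of $m\ge2$ points and an integer $M\ge1$. Let $\mathcal S$ be the family of sets over $\mathbf R$ with at most $M$ items, including the empty set. Put

$$N=|\mathcal S|=\binom{m+M}{M},\qquad Q=\min\{m,dM\},\qquad K=\min\{d-1,\ \lfloor\log M\rfloor,\ \lfloor\log m\rfloor-1\}.$$

For $C\subseteq\mathbf R$, the set $\mathbf S\cap C$ keeps the items of $\mathbf S$ that lie in $C$, with their multiplicities. The *$j$-marginal* of a set is the multiset of the values of feature $j$ on its items.

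We recall the model of Hirsch & Gilad-Bachrach (2021). A node has an input $U$, a feature $j$, and parameters $\alpha,\theta\in\mathbb R$ and $\beta\in\{0,1\}$. It branches on the test

$$|U|^{-\beta}\sum_{x\in U}x_j^\alpha\ge\theta$$

and produces the attention-sets

$$A(U)=\{x\in U: x_j^\alpha\ge\theta/|U|^{1-\beta}\},\qquad \bar A(U)=U\setminus A(U).$$

The choice $\alpha=\beta=0$ tests the size of $U$. The statistic may also be one of three limiting cases: the maximum, the minimum or the geometric mean. For these, $A(U)=\{x\in U:x_j\ge\theta\}$. A test is False if $U$ is empty or the statistic is undefined.

The input $U$ is either the whole record $\mathbf S$ or an attention-set produced by an ancestor. We call these sets *available*. Leaves carry real values. The record has *nesting* 0, and the nesting of $A(U)$ and $\bar A(U)$ is one more than that of $U$. The nesting of a tree is the largest nesting of an input to one of its nodes.

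When all feature values are positive, two properties follow directly from the definitions.

* **(P1)** The $j$-marginal of $U$ determines the outcome of the test. It also determines a half-line $H$, possibly empty or the whole line, such that $A(U)=\{x\in U:x_j\in H\}$.
* **(P2)** An item $x\in U$ belongs to $A(U)$ if and only if the set of $|U|$ copies of $x$ passes the test.

A function with $N$ different values needs $N$ leaves, and hence depth $\log N$. There is also a second cost. The sets $\{(1,1),(2,2)\}$ and $\{(1,2),(2,1)\}$ have the same marginals, so a tree can separate them only by first cutting between the two items. A large set may contain many such pairs, and each must be checked in many features. This is the source of the term $Q$.

## 4. Shallow Set-Trees

We build a tree that sends different members of $\mathcal S$ to different leaves. Labeling the leaves then gives any function.

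### 4.1. Attention

For $0\le j\le d$, a *$j$-cell* is a class of points of $\mathbf R$ that agree on the first $j$ features. The cells form a rooted hierarchy whose root is $\mathbf R$ and whose leaves are the $m$ single points. The children of a $(j-1)$-cell are the $j$-cells inside it, and each child $C'$ is labeled by its value $v(C')$ of feature $j$. Cells at different levels count as different even if they contain the same points.

Write $n(C)=|\mathbf S\cap C|$. We weight the cells either by $w(C)=n(C)$ or by $w(C)=|C|$. Among the children of a cell, the one of largest weight is *heavy*, with ties broken by label, and the others are *light*. A light cell has at most half the weight of its parent.

Isolating a cell may require many thresholds, so we attend to a larger region, its *envelope*. Let $E(\mathbf R)=\mathbf R$ at the root. If $C'$ is a child of the $(j-1)$-cell $C$, whose heavy child has label $v^*$, let

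$$E(C')=\begin{cases}E(C)&\text{if }v(C')=v^*,\\ E(C)\cap\{x_j\ge v(C')\}&\text{if }v(C')>v^*,\\ E(C)\cap\{x_j\le v(C')\}&\text{if }v(C')<v^*.\end{cases}$$

Thus $E(C)$ is defined by $\ell(C)$ thresholds, where $\ell(C)$ counts the light cells on the path from the root to $C$, including $C$. Order siblings by decreasing distance of their labels from $v^*$, with ties broken by label. Order the cells of each level lexicographically along their paths from the root.

**Lemma 1.** *The envelope of a $j$-cell $C$ is the union of $C$ and some $j$-cells that precede it.*

*Proof.* The envelope contains $C$. It is defined by the first $j$ features, so it is a union of $j$-cells. Let $B\ne C$ be one of them, and let $B'\supseteq B$ and $C'\supseteq C$ be the siblings at which their paths separate. If $C'$ is heavy, it is last among its siblings. If $C'$ is light, then $B$ satisfies the threshold added at $C'$, so $v(B')$ is farther from the heavy label than $v(C')$. In both cases $B'$ precedes $C'$. □

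### 4.2. Searching with the Split Criteria

Fix a probability distribution $P$ that is positive on all of $\mathcal S$. Consider a position in a partly built tree, and let $\mathcal F\subseteq\mathcal S$ be the family that reaches it. A quantity is *known* there if it is the same for all members of $\mathcal F$. A node is *branching* if both its children are reached by members of $\mathcal S$.

Suppose that a statistic of an available set takes the values $\sigma_1<\dots<\sigma_k$ on $\mathcal F$, dividing it into $\mathcal F_1,\dots,\mathcal F_k$. Gilbert & Moore (1959) proved that for any positive probabilities $p_1,\dots,p_k$ summing to 1, there is an ordered full binary tree with $k$ leaves whose $i$th leaf has depth at most $\log(1/p_i)+2$. Hence tests with thresholds among $\sigma_2,\dots,\sigma_k$ make the statistic known, and a member of $\mathcal F_i$ passes through at most

$$\log\frac{P(\mathcal F)}{P(\mathcal F_i)}+2\tag{1}$$

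of them. We call this subtree a *search*. All its nodes are branching, and it has no nodes if $k=1$. A search for a size uses positive thresholds, so it handles the empty set correctly. All other searches will have nonempty inputs.

**Lemma 2.** *There is an integer $a>0$ such that, for every $U\in\mathcal S$ and every $j$, the numbers $|U|$, $\sum_{x\in U}x_j^a$ and $\sum_{x\in U}x_j^{a+1}$ determine the $j$-marginal of $U$.*

*Proof.* Choose an even $a>0$ such that $(v/v')^a>2M$ whenever $v>v'>0$ are absolute values of features in $\mathbf R$. Suppose that two sets share the three numbers, and let $c_v$ be the difference between the multiplicities of $v$ in their marginals. Then $\sum_v|c_v|\le2M$ and

$$\sum_{v>0}(c_v+c_{-v})v^a=0,\qquad\sum_{v>0}(c_v-c_{-v})v^{a+1}=0.$$

The coefficients are integers. In either sum, the nonzero term with the largest $v$ would exceed all the others combined in absolute value. So all coefficients vanish, and $c_v=0$ for $v\ne0$. The sizes are equal, so $c_0=0$ as well. □

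Therefore, if a nonempty available set has known size, two searches make its $j$-marginal known. We call these two searches a *scan*.

### 4.3. Construction Details

Use the weights $w(C)=n(C)$ if $\lfloor\log M\rfloor\le\lfloor\log m\rfloor-1$, and $w(C)=|C|$ otherwise. The tree first searches for $|\mathbf S|$ and then runs rounds $j=1,\dots,d$.

At the start of round $j$, the count $n(C)$ is known for every cell of level at most $j-1$. The envelopes and the order of these cells are therefore known too. The round visits the $(j-1)$-cells in order. Call $C$ *active* if $n(C)>0$ and $C$ has at least two children. If $C$ is not active, the counts of its children are already known. If it is active, the tree takes two steps.

**Selection:** make $\mathbf S\cap E(C)$ available. If no proper ancestor of $C$ has two or more children, then $E(C)=\mathbf R$ and nothing is needed. Otherwise let $B$ be the nearest such ancestor. It was active, so $\mathbf S\cap E(B)$ is available and was scanned in some feature $i<j$.

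An only child is heavy, so $E(C)$ is either $E(B)$ or its intersection with one threshold condition on feature $i$. In the second case, one maximum node with input $\mathbf S\cap E(B)$ produces the required set as $A$ or $\bar A$. The outcome of this *selection node* is known from the earlier scan, and its unused branch ends in a leaf.

**Scan:** scan feature $j$ of $\mathbf S\cap E(C)$, which is nonempty and has known size. By Lemma 1, all other $(j-1)$-cells in $E(C)$ have been visited, so their contributions to the marginal are known. Subtracting them gives the counts of the children of $C$.

After round $d$, every multiplicity in $\mathbf S$ is known.

### 4.4. Theoretical Properties

Our main theorem bounds the depth, the size and the nesting of a single tree.

**Theorem 1.** *Let $\mathbf R\subset\mathbb R^d$ have $m\ge2$ points and let $f:\mathcal S\to\mathbb R$.*

*(a) There is a Set-Tree that equals $f$ on $\mathcal S$ and has depth at most $\log N+5Q+2$, fewer than $2N$ leaves, and nesting at most $K$. If $d=1$, its depth is at most $\log N+6$.*

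*(b) There is a Set-Tree that equals $f$ on $\mathcal S$, uses only maximum and size tests, and has depth at most $\log N+5Q+2$ and fewer than $3N$ leaves.*

*In both parts, given a positive distribution $P$ on $\mathcal S$, the depth bounds may be replaced by the guarantee that each $\mathbf S$ reaches a leaf within $\log(1/P(\mathbf S))+5\min\{m,d|\mathbf S|\}+2$ tests.*

Part (b) shows that the depth bound does not depend on high powers or on precise arithmetic. The last statement shows that the expected number of tests can be kept within $5Q+2$ of the entropy of the input.

*Proof.* (a) Take the tree of Section 4.3 and label the leaf reached by $\mathbf S$ with $f(\mathbf S)$.

*Depth.* Let $q$ be the number of active cells for $\mathbf S$. A hierarchy with $m$ leaves has at most $m-1$ cells with two or more children. Each of the levels $0,\dots,d-1$ has at most $|\mathbf S|$ occupied cells. Hence $q\le\min\{m,d|\mathbf S|\}$.

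The path of $\mathbf S$ contains $2q+1$ searches and at most $q$ selection nodes. Along it, the family $\mathcal F$ shrinks from $\mathcal S$ to $\{\mathbf S\}$ and changes only in searches. The bounds (1) therefore telescope, and the length of the path is at most

$$\log(1/P(\mathbf S))+2(2q+1)+q.$$

Taking $P$ uniform gives the stated depth. If $d=1$, then $q\le1$ and there are no selection nodes.

*Leaves.* Exactly $N$ leaves are reached, so there are $N-1$ branching nodes. Every other leaf hangs from a selection node, one for each.

Consider the scan of an active cell $C$ in round $j$. Obtain $\mathbf S'$ from $\mathbf S$ by moving one item of $\mathbf S\cap C$ to another child of $C$. Earlier rounds read only the first $j-1$ features, and by Lemma 1 the earlier scans of round $j$ do not meet $C$. So $\mathbf S'$ reaches the same scan, which separates it from $\mathbf S$. Thus every scan contains a node, and every selection node has a branching child. There are at most $N-1$ selection nodes, and hence at most $2N-1$ leaves.

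*Nesting.* Every input is $\mathbf S$ or a set $\mathbf S\cap E(C)$ with $C$ active. The latter has nesting $\ell(C)\le d-1$. If $w=n$, then $1\le n(C)\le M2^{-\ell(C)}$. If $w(C)=|C|$, then $2\le|C|\le m2^{-\ell(C)}$. By the choice of weights, $\ell(C)\le K$.

(b) Again search for $|\mathbf S|$ and run $d$ rounds. At the start of round $j$, all counts of $(j-1)$-cells are known, and $\mathbf S\cap C$ itself is available for every occupied $(j-1)$-cell $C$. To process such a cell, set $U=\mathbf S\cap C$ and declare all its children *open*. While $U$ is nonempty and at least two children are open, perform the following *peel*.

1. Search for $v=\max_{x\in U}x_j$.
2. Apply a maximum node with threshold $v$. Its outcome is known, and $A(U)=\mathbf S\cap C'$ for the child $C'$ with label $v$.
3. Search for $|A(U)|$. Replace $U$ by $\bar A(U)$ and close all children with labels at least $v$.

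The size of $U$ is known throughout. When the loop stops, $U$ is empty or equals $\mathbf S\cap C'$ for the only open child $C'$. This restores the invariant.

Each peel finds a new occupied cell, so there are at most $d|\mathbf S|$ peels. A cell with $c$ children causes at most $c-1$ peels, and these numbers sum to $m-1$. A peel consists of two searches and one further node, so the depth is bounded as in (a).

Replacing all items of $U$ by items of any one open child changes no earlier outcome. Hence the search in step 1 has at least two possible values, and each node of step 2 is a child of a branching node. There are at most $2(N-1)$ such nodes, and so at most $3N-2$ leaves. □

We next show that these bounds are essentially the best possible, even for functions with two values.

**Theorem 2.** *Let $m\ge2$ and $M,d\ge1$.*

*(a) For every $\mathbf R\subset(0,\infty)^d$ of size $m$, some $f:\mathcal S\to\{0,1\}$ requires at least $N/(14\log(dN))$ leaves, and hence depth at least $\log N-\log\log(dN)-4$. If all features coincide on $\mathbf R$, then $dN$ can be replaced by $N$.*

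*(b) If $d\ge2$, there are a domain of size $m$ and a Boolean function that requires depth at least $Q/18$.*

*(c) There are a domain of size $m$ and two different members of $\mathcal S$ that reach the same leaf in every Set-Tree of nesting less than $K$.*

For $d=1$ we have $Q\le\log N$. Thus Theorems 1 and 2 show that, for all $m$, $M$ and $d$, the worst-case depth is $\Theta(\log N+Q)$ and the worst-case nesting is exactly $K$. Whenever $Q=o(\log N)$, the worst-case depth is $(1+o(1))\log N$.

The hard domains below have $k\le d$ features and at most $m$ points. To obtain exactly $d$ features, we repeat the first feature, which gives a tree no new tests. To obtain exactly $m$ points, we add arbitrary ones.

For part (b), we place pairs of items along the diagonal. Given $Z\in\{0,1\}^{b\times k}$, let $\mathbf S_Z$ consist of the $2b$ items $x^{i,+},x^{i,-}$, for $1\le i\le b$, where

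$$x^{i,+}_j=2i+Z_{ij},\qquad x^{i,-}_j=2i+1-Z_{ij}.$$

We call the $i$th pair *block $i$*.

**Lemma 3.** *For a Set-Tree of depth $D$, the leaf reached by $\mathbf S_Z$ can be found with at most $3D$ adaptive queries to entries of $Z$. For a singleton $\{\mathbf 1+z\}$ with $z\in\{0,1\}^k$, at most $D$ queries to $z$ suffice.*

*Proof.* By (P1), every attention-set is the intersection of $\mathbf S_Z$ with a product of intervals. If it meets blocks $i_1<i_2$, it contains both items of every block strictly between them. It therefore contains exactly one item from at most two blocks.

We follow the path of $\mathbf S_Z$, maintaining for each available set the names $(i,\pm)$ of its items. At a node with input $U$ and feature $j$, query $Z_{ij}$ for the at most two blocks that have exactly one item in $U$. A complete block contributes the values $2i$ and $2i+1$ whatever $Z$ is. We now have the $j$-marginal of $U$, and hence the outcome and the half-line $H$.

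At most one $i$ has exactly one of $2i,2i+1$ in $H$. Querying $Z_{ij}$ for that $i$ determines the names in $A(U)$ and $\bar A(U)$. This takes three queries per node. For a singleton, querying $z_j$ suffices. □

*Proof of Theorem 2.* (a) By (P2), the outcomes of a test on all $U\in\mathcal S$ also determine its attention-sets. We count these outcome patterns.

Fix $j$ and $\beta$, and consider the $N-1$ functions $\alpha\mapsto|U|^{-\beta}\sum_{x\in U}x_j^\alpha$ for nonempty $U\in\mathcal S$. The difference of two of them is a linear combination of at most $m$ real exponentials. By Rolle's theorem and induction, it is identically zero or has at most $m-1$ zeros. Since $m\le N$, these zeros cut the line into at most $N^3$ points and open intervals. On each piece the order of the values, including ties, is fixed, so varying $\theta$ gives at most $N$ patterns. Including the three limiting statistics, the total is at most $d(2N^4+3N)\le3dN^4$.

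Suppose that every Boolean function has a tree with at most $L$ leaves. We may assume $L\le N$. A node is then specified by its pattern and one of at most $2N$ inputs. Listing the tree in preorder describes it by $2L$ symbols, after padding, from an alphabet of size at most $6dN^5+2\le(dN)^7$. Hence $2^N\le(dN)^{14L}$, as claimed. If all features coincide, the choice of $j$ is irrelevant.

(b) If $m\le5$, any nonconstant function suffices. If $M=1$, let $k=\min\{d,m-1\}\ge Q/2$, and take the points $\mathbf 1+z$ for which $z\in\{0,1\}^k$ has at most one nonzero entry. To compute the indicator of $\{\mathbf 1\}$, the procedure of Lemma 3 must query all $k$ bits when $z=0$. So $D\ge k$.

Now let $m\ge6$ and $M\ge2$. Put

$$k=\min\{d,\lfloor m/2\rfloor-1\}\ge2,\qquad b=\min\{\lfloor M/2\rfloor,\lfloor m/(2k+2)\rfloor\}\ge1.$$

Let the domain contain the items of all $\mathbf S_Z$ for which $Z$ has at most one nonzero entry. There are at most $b(2k+2)\le m$ such items. Let $f$ be the indicator of $\mathbf S_0$. Since $k\ge2$, changing any one entry of the zero matrix changes the set. So all $bk$ entries must be queried when $Z=0$, and $3D\ge bk$.

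If $k<d$, then $bk\ge k\ge m/4$. If $k=d$, then $bk\ge\min\{dM/3,\ km/(4k+4)\}\ge Q/6$. In both cases $D\ge Q/18$.

(c) We may assume $K\ge1$. Split $\{1,2\}^{K+1}$ into two sets by the parity of the coordinate sum. The domain has $2^{K+1}\le m$ points, and each set has $2^K\le M$ items. The two sets have the same projection onto any $K$ features.

Follow both through a tree of nesting at most $K-1$. We claim that they reach the same nodes, and that each available set of nesting $\ell$ is defined in both runs by the same $\ell$ single-feature conditions. Indeed, if this holds at a node, then its input and its feature together involve at most $K$ features. The two marginals therefore agree, and by (P1) so do the outcome and the new condition. The claim follows by induction. □

## 5. Ensembles

Gradient boosting outputs a sum of trees, and a classifier takes the sign of this sum. The same two quantities govern the depth of these trees, but their maximum is replaced by their minimum. Let $G=\min\{\log N,Q\}$.

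**Theorem 3.** *Let $m\ge2$ and $M,d\ge1$.*

*(a) For every domain of size $m$, every $f:\mathcal S\to\mathbb R$ is a sum of at most $N$ Set-Trees of depth at most $8G$ that use only maximum and size tests.*

*(b) If $d\ge2$, there are a domain of size $m$ and a function $f:\mathcal S\to\{-1,1\}$ such that every finite sum of Set-Trees with sign $f$ contains a tree of depth at least $G/216$.*

Part (b) places no limit on the number of trees. The condition $d\ge2$ is needed. For $d=1$, products of threshold tests on the three statistics of Lemma 2, together with the constant function, span all functions on $\mathcal S$, so depth 3 suffices.

*Proof.* Put $s=\min\{m,M\}$ and $\lambda=\min\{d,\log(2m/s)\}\ge1$. We first check that

$$s\lambda/2\le G\le3s\lambda.\tag{2}$$

If $m\le M$, then $N\ge\binom{2m}{m}\ge2^m$, so $G=m=s\lambda$. Otherwise let $t=m/M>1$, so that $s\lambda=\min\{dM,M\log(2t)\}$. The standard bounds $(1+t)^M\le N\le(3(1+t))^M$ give

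$$\tfrac12M\log(2t)\le\log N\le3M\log(2t).$$

Also $m=Mt\ge\frac12M\log(2t)$. Together these give (2).

(a) Use the weights $w(C)=|C|$, for which the envelopes do not depend on $\mathbf S$. For $r\in\mathbf R$, let $n_r$ be the multiplicity of $r$ in $\mathbf S$, and let $y_r=|\mathbf S\cap E(\{r\})|$, where $\{r\}$ is the $d$-cell of $r$. By Lemma 1, the linear map from $(n_r)$ to $(y_r)$ is triangular with unit diagonal, and hence invertible.

For a multiplicity vector $u$ with $\sum_ru_r\le M$, the polynomial $\prod_r\binom{n_r}{u_r}$ equals 1 at $n=u$ and vanishes on $\mathcal S$ unless $n\ge u$ coordinatewise. These $N$ polynomials thus form a basis of the functions on $\mathcal S$. So every function is a polynomial of degree at most $M$ in the $n_r$, and therefore in the $y_r$.

Each monomial involves at most $s$ variables. For integers $0\le y\le M$ and $p\ge1$,

$$y^p=\sum_{\tau=1}^M\big(\tau^p-(\tau-1)^p\big)\,\mathbb 1[y\ge\tau].$$

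Hence the products $\prod_{r\in I}\mathbb 1[y_r\ge\tau_r]$, with $|I|\le s$ and all $\tau_r\ge1$, span all functions on $\mathcal S$. Some $N$ of them form a basis. It remains to compute a multiple of one such product.

First produce the sets $\mathbf S\cap E(\{r\})$ for $r\in I$. Working down the hierarchy, this takes one maximum node for each light cell that meets $I$. The outcomes are ignored, by placing the same subtree on both branches. Then apply at most $s$ size tests.

At most $sd$ light cells meet $I$. For a second bound, recall that a light cell has at most half the size of any proper ancestor. For each $i\ge0$, the light cells with size in $[2^im/s,\,2^{i+1}m/s)$ are therefore disjoint, and there are at most $s2^{-i}$ of them. So at most $2s$ light cells have size at least $m/s$. Each point lies in at most $\log(2m/s)$ smaller light cells. The number of light cells that meet $I$ is thus at most

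$$\min\{sd,\ 2s+s\log(2m/s)\}\le3s\lambda.$$

By (2), the depth is at most $4s\lambda\le8G$.

(b) If $m\le3$, any nonconstant function suffices. Suppose next that $m\ge4$ and $M\ge2$. Put

$$b=\max\{1,\lfloor s/4\rfloor\},\qquad k=\min\{d,\lfloor\log(m/b)\rfloor\}.$$

Then $s/8\le b\le s/2$ and $b\le m/4$. It follows that $k\ge2$ and $\lambda\le k+1\le3(k-1)$.

Let the domain contain the $b2^k\le m$ items that occur in the sets $\mathbf S_Z$. Restrict to matrices whose first column is zero. These give distinct members of $\mathcal S$, so we may set $f(\mathbf S_Z)=(-1)^{\sum_{i,j}Z_{ij}}$ and extend $f$ arbitrarily.

A function computed with $3D$ adaptive bit queries is a polynomial of degree at most $3D$. By Lemma 3, a sum of Set-Trees of depth at most $D$ is therefore a polynomial of degree at most $3D$ in the $b(k-1)$ free bits. A polynomial of degree less than $b(k-1)$ is orthogonal to parity, so it cannot have the sign of parity everywhere. Hence

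$$D\ge b(k-1)/3\ge s\lambda/72\ge G/216.$$

Finally, if $M=1$, apply the same argument to singletons in $\{1,2\}^k$ with $k=\min\{d,\lfloor\log m\rfloor\}$. This gives $D\ge k\ge\lambda/3\ge G/9$. □

## 6. Real-Valued Items

The tree of Theorem 1(b) only compares and counts, so it also applies to continuous domains. Call a function on sets of at most $M$ items from $[0,1]^d$ *Lipschitz* if $|f(\mathbf S)-f(\mathbf S')|\le\delta$ whenever some bijection from $\mathbf S$ to $\mathbf S'$ changes every feature of every item by at most $\delta$.

**Corollary 1.** *For $0<\varepsilon\le1/6$, every Lipschitz set-function is uniformly within $\varepsilon$ of a Set-Tree of depth at most $dM\log(1/\varepsilon)+6dM+2$. Some Lipschitz set-function requires depth at least $dM\log(1/\varepsilon)-\log\log(1/\varepsilon)-O_{d,M}(1)$.*

*Proof.* Let $g=\lceil1/\varepsilon\rceil$ and apply Theorem 1(b) to $\mathbf R=\{0,1/g,\dots,(g-1)/g\}^d$. All thresholds of its maximum nodes are grid values. A set therefore follows the same path as its version rounded down to the grid, and the error is at most $1/g\le\varepsilon$. The depth bound follows from $N\le(g+1)^{dM}\le(2/\varepsilon)^{dM}$ and $Q\le dM$.

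For the lower bound, let $g=\lfloor1/(3\varepsilon)\rfloor$ and $\mathbf R=\{1/g,\dots,1\}^d$. Let $h$ be the Boolean function of Theorem 2(a). Any bijection between different grid sets of equal size changes some feature by at least $1/g$, so $h/g$ is Lipschitz on $\mathcal S$. A real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space (McShane, 1934). Extend $h/g$ in this way, separately for each size.

A tree within $\varepsilon\le1/(3g)$ of the extension computes $h$ once its leaf values are multiplied by $g$ and rounded. Since $\log N=dM\log(1/\varepsilon)+O_{d,M}(1)$, Theorem 2(a) gives the claim. □

## 7. Conclusions

We determined the depth at which Set-Trees become universal. A single tree must both distinguish $N$ inputs and check how the features are paired within items, and its worst-case depth is $\Theta(\max\{\log N,Q\})$. With at least two features, an ensemble needs depth $\Theta(\min\{\log N,Q\})$, however many trees it contains.

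These results concern representation, and they do not imply that greedy training finds the trees. Our constructions also let a node use the attention-set of any ancestor. The definition of the model allows this, whereas the experiments of Hirsch & Gilad-Bachrach (2021) look back five nodes. The optimal depth under such a limit remains open.
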